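# On the Limit of Discretized Metric Temporal Logic for One-Dimensional Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ikeda, Yamagata and Kihara showed that the probability of a Metric Temporal Logic (MTL) formula under time discretization need not converge to its continuous-time probability. In this paper, we ask whether it converges at all. We consider one-dimensional stochastic differential equations with bounded drift and positive Lipschitz diffusion coefficient. The atomic propositions are finite unions of intervals, none of which has the initial state as an endpoint. We prove a limit law: if the time intervals of a formula are bounded and have integer endpoints, the discretized probabilities converge, however deeply until operators are nested. With real endpoints, they have finitely many limit points. The law for integer endpoints extends to unbounded intervals if and only if the diffusion is transient. Next, for bounded formulas with integer endpoints, we show that it is decidable whether the two semantics agree with probability tending to one. Additionally, we show that discretization can fail when every interval is $[0,1]$, which answers a question of the same authors.

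## 1. Introduction

Diffusion processes are a standard model of real-time systems under noise, and *Metric Temporal Logic (MTL)* [Koy90] is a standard language for their timing requirements. The simplest way to estimate the probability of a requirement $\phi$ is to sample the path at the times $k/n$ and to evaluate $\phi$ on the samples. This gives a number $P_n(\phi)$ in place of the probability $P(\phi)$ of the continuous semantics. Ikeda, Yamagata and Kihara [IYK24] proved that $P(\phi)$ is well defined and that $P_n(\phi)$ need not converge to it. Under a separation assumption on the atomic propositions, they proved convergence for formulas with no until operator and no nested temporal operator.

Their counterexample suggests a more basic question: does the sequence $P_n(\phi)$ converge to anything? The question matters in practice, because a simulation is usually tested by refining the mesh until the estimates settle. The difficulty is that a formula can inspect individual samples next to a threshold, and the pattern of these samples changes at every refinement. As we shall see, the truth value of a formula need not converge even in probability.

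In this paper, we answer the question for the equations considered in [IYK24], which are one-dimensional and have bounded drift and positive Lipschitz diffusion coefficient. We assume that the atomic propositions are finite unions of intervals and that the path does not start at one of their endpoints. Our main result is that $P_n(\phi)$ converges for every formula whose time intervals are bounded and have integer endpoints (Theorem 5.2). For these formulas, the exact discretized probabilities always settle, whether or not they settle at the right value. For bounded intervals with real endpoints, the sequence splits into finitely many convergent subsequences.

When unbounded intervals are allowed, the limit law for integer endpoints holds exactly for the transient diffusions (Theorem 5.7). For every recurrent diffusion, there is a formula such that, for $n\ge3$, $P_n(\phi)$ is $1$ if $n$ is prime and $0$ otherwise.

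We then study when the discrete and continuous truth values agree with probability tending to one. For bounded formulas with integer endpoints, this property is decidable and does not depend on the coefficients of the equation (Theorem 6.1). For unbounded formulas and a recurrent diffusion, it is undecidable. It can fail when the only interval is $[0,1]$, which settles the problem on closed intervals posed in [IYK24, Section 5].

The proof of the limit law has three steps. We first express the discrete semantics by one first-order sentence about a word made of shifted copies of the samples. Since planar Brownian motion does not hit points, this word has finitely many bursts, in each of which only one copy crosses a threshold. Finally, a first-order sentence can see only the two ends of a burst, and renewal theory gives their limiting distribution.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 presents the counterexamples. In Section 5 we prove the limit law, and in Section 6 we give the decision procedure. The appendix proves the path properties that we use.

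## 2. Related Works

Fu and Topcu [FT15] used discretization to compute probabilities of timed specifications for controlled diffusions. The closest work to ours is [IYK24], which showed that this approximation can fail. Its positive result comes from almost sure convergence of truth values, and it leaves the until operator open.

For deterministic signals, Furia and Rossi [FR10] related sampled and continuous MTL. Ouaknine and Worrell [OW03] proved that closure under digitization is decidable for timed automata, which is a question of the same kind as that of Section 6. Imada et al. [IWSH26] transfer negation-free properties from infinitesimal time steps to continuous time. For diffusions, Bahari Kordabad et al. [BMMS26] avoid infinitely many label changes by introducing hysteresis. We keep both semantics unchanged.

Limit laws for first-order properties of random words were proved by Lynch [Lyn93] for words generated by finite Markov chains. The idea that a sufficiently rich factor makes the middle of a word irrelevant comes from that theory (see also [Spe01]). Our words are not generated by such a chain, and MTL also compares positions at distances of order $n$. We remove these comparisons by the stacking technique of Ouaknine, Rabinovich and Worrell [ORW09], which we adapt to real endpoints. The encoding of computations in Section 4 is of the usual kind for real-time logics [AH93].

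The overshoot of a sampled diffusion at its first passage is well understood [Sie85, GM10, DL17]. Lemma 5.4 is a version of these results, proved here in the form that we need. To our knowledge, neither a limit law for discretized MTL on diffusions nor a decision procedure for its correctness has been given before.

## 3. Preliminaries

### 3.1. Stochastic differential equation

On a complete probability space $(\Omega,\mathcal F,\mathbb P)$, let $X$ solve
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=\xi\in\mathbb R .$$
Each of finitely many atomic propositions $p$ is assigned a set $B_p\subset\mathbb R$. The following assumptions are in force throughout.

**Assumption 3.1.** The function $\sigma$ is positive and Lipschitz continuous, and $b$ is bounded and Borel measurable.

**Assumption 3.2.** Every $B_p$ is a finite union of intervals. The finite set $L\subset\mathbb R$ of their endpoints does not contain $\xi$.

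We call the elements of $L$ *thresholds*. The components of $\mathbb R\setminus L$ are the *open cells*. A *cell* is an open cell or a single threshold. The cell of $X_t$ determines all atomic propositions at time $t$.

The equation has a unique strong solution, which is a strong Markov process [KS91, 5.5.17 and 5.4.20]. By [KS91, 5.5.22], there are two cases. Either $X$ is *recurrent*, meaning that it almost surely visits every point at arbitrarily large times, or it is *transient*, meaning that $|X_t|\to\infty$ almost surely.

**Lemma 3.3.** *There is an increasing homeomorphism $F$ of $\mathbb R$ for which the following statements hold (see Appendix A for the proof).*

1. *If $f:[0,T]\to\mathbb R$ is continuous, $f(0)=\xi$ and $\delta>0$, then $\mathbb P(\sup_{t\le T}|X_t-f(t)|<\delta)>0$.*
2. *We have $\mathbb P(X_t\in L)=0$ for every $t\ge0$. Almost surely, for each $\ell\in L$, the set $\{t;X_t=\ell\}$ has no isolated point and lies in the closures of both $\{t;X_t>\ell\}$ and $\{t;X_t<\ell\}$.*
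3. *Let $J_1,\dots,J_r\subset(0,\infty)$ be disjoint compact intervals of positive length. Let $V_i$ be the path of $F(X)$ on $J_i$, read forwards or backwards, plus a constant. The law of $(V_1,\dots,V_r)$ is absolutely continuous with respect to that of independent Brownian motions with standard normal initial values.*
4. *For every $c>0$, almost surely there is no $t\ge0$ such that both $X_t$ and $X_{t+c}$ belong to $L$.*

### 3.2. MTL and its semantics

We use the syntax and semantics of [IYK24]. Formulas are given by
$$\phi::=p\mid\neg\phi\mid\phi_1\wedge\phi_2\mid\phi_1\,\mathcal U_I\,\phi_2,$$
where $I\subset[0,\infty)$ is a nonempty interval, possibly a single point. We have $X,t\models p$ if $X_t\in B_p$, and
$$X,t\models\phi_1\,\mathcal U_I\,\phi_2\iff\exists s\in I:\ X,t+s\models\phi_2\ \text{ and }\ X,s'\models\phi_1\text{ for all }s'\in[t,t+s).$$
The discrete semantics $\models_n$ restricts $t$, $s$ and $s'$ to the grid $\mathbb N/n$. As usual, $\Diamond_I\phi=\top\,\mathcal U_I\,\phi$ and $\Box_I\phi=\neg\Diamond_I\neg\phi$.

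A formula is *bounded* if all its intervals are bounded. It has *integer endpoints* if all finite endpoints of its intervals are integers.

**Definition 3.4.** Let $\chi_\phi$ and $\chi^{(n)}_\phi$ be the indicators of $X,0\models\phi$ and $X,0\models_n\phi$, which are measurable by [IYK24, Section 4]. Put $P(\phi)=\mathbb E[\chi_\phi]$ and $P_n(\phi)=\mathbb E[\chi^{(n)}_\phi]$. We say that discretization is *exact* for $\phi$ if $\mathbb P(\chi_\phi^{(n)}\ne\chi_\phi)\to0$.

Exactness implies $P_n(\phi)\to P(\phi)$.

### 3.3. Types of words

We use first-order logic on linear orders labelled by a finite alphabet, with the relation $<$ and one predicate for each letter. Fix $q\ge1$ and put $Q=2^q$. We write $u\equiv_q v$ if $u$ and $v$ satisfy the same sentences of quantifier depth at most $q$. The equivalence class $[u]$ is the *type* of $u$.

**Fact 3.5** ([She75, Str94]). *There are finitely many types. The type of a concatenation is determined by the types of its factors and is computable from them. The same holds for a renaming of letters. For every finite word $u$ and every $m\ge Q$, we have $u^m\equiv_q u^{m+1}$.*

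The following consequence is standard in the theory of finite semigroups.

**Lemma 3.6.** *There is a nonempty word $z$ over $\{+,-\}$ such that $zuz\equiv_q z$ for every finite word $u$ over $\{+,-\}$.*

*Proof.* Let $\mathsf M$ be the finite monoid of types of such words. Choose an idempotent $g$ for which $g\mathsf Mg$ has the fewest elements. Given $m\in\mathsf M$, put $h=gmg$ and $f=h^Q$. Then $fh=f=f^2$ and $f=gfg$. Thus $f\mathsf Mf\subset g\mathsf Mg$, and equality holds by minimality. Hence $g\in f\mathsf Mf$, which gives $g=gf=f$. Therefore $h=gh=fh=f=g$.

Take a word $z$ of type $g$. It is nonempty, since it is equivalent to a nonempty word and $q\ge1$. ∎

## 4. Discretization of MTL Formulas: Counterexamples

### 4.1. The case of closed intervals

In this subsection, $X$ is a Brownian motion starting at $0$ and $B_p=[1,\infty)$, as in the counterexample of [IYK24].

**Theorem 4.1.** *Let*
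$$\phi=\Diamond_{[0,1]}\Big(\neg p\wedge\Diamond_{[0,1]}p\wedge\Box_{[0,1]}\big(p\to\Box_{[0,1]}p\big)\Big).$$
*Then $P(\phi)=0$ and $\inf_nP_n(\phi)>0$.*

*Proof.* Suppose that $X,t\models\neg p\wedge\Diamond_{[0,1]}p$, and let $\tau\in(t,t+1]$ be the first visit to $1$ after $t$. Then $\tau$ is also the first visit to $1$ after some rational time. By the strong Markov property, almost surely every such visit is followed immediately by values below $1$. Hence $p\to\Box_{[0,1]}p$ fails at $\tau$, and $P(\phi)=0$.

Now suppose that $X>1$ on $[1,3]$, an event of positive probability. For any $n$, let $t$ be the last grid time in $[0,1]$ with $X_t<1$. All grid times in $(t,3]$ satisfy $p$. Therefore $t$ witnesses $X,0\models_n\phi$. ∎

**Remark 4.2.** With fractional endpoints, $P_n$ can oscillate. Consider
$$\psi=\Diamond_{[0,1]}\big(\Diamond_{[0,1]}p\wedge\neg\Diamond_{[0,1/2]}\Diamond_{[0,1/2]}p\big).$$
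For even $n$ we have $P_n(\psi)=0$. For odd $n$, the two nested diamonds look ahead only by $1-1/n$. Hence $\psi$ holds whenever the first grid time satisfying $p$ lies in $[1,2]$. The probability of this event has a positive limit.

### 4.2. The case of unbounded intervals

**Lemma 4.3.** *Let $X$ be recurrent, let $n\ge1$, and let $O_0,\dots,O_m$ be nonempty open intervals. Almost surely, there is $k$ such that $X_{(k+j)/n}\in O_j$ for $j=0,\dots,m$.*

*Proof.* For $e\in\{0,1/2\}$, choose a continuous function $f_e$ on $[0,(m+2)/n]$ which starts at $\xi$ and, for each $j$, equals a fixed point of $O_j$ on $[(j+1+e)/n,(j+3/2+e)/n]$. Choose tubes around the two functions so narrow that they lie in $O_j$ on these intervals. By Lemma 3.3(1), both tubes have probability at least some $\delta>0$.

Consider successive returns of $X$ to $\xi$, spaced at least $(m+2)/n$ apart. Whatever the position of a return time relative to the grid, following one of the two tubes produces the required samples. By the strong Markov property, the first $i$ attempts all fail with probability at most $(1-\delta)^i$. ∎

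**Theorem 4.4.** *Let $X$ satisfy Assumption 3.1 and be recurrent. Let $\mathcal S\subset\mathbb N$ be decided by a deterministic linear bounded automaton on unary inputs. From the automaton, one can construct atomic propositions satisfying Assumption 3.2 and a formula $\phi$ with endpoints in $\{0,1,\infty\}$ such that*
$$P(\phi)=0,\qquad P_n(\phi)=\mathbf 1_{\mathcal S}(n)\quad(n\ge3).$$

*Proof.* We may assume that the first and last tape squares carry permanent end marks, that the head never leaves the tape, and that halting configurations repeat. A configuration is a word of length $n$ over a finite alphabet. Each letter records a tape symbol, any end mark, and the state if the head is present. The initial configuration is $C_0=\mathsf s\,\mathsf o^{n-2}\mathsf e$, with distinct letters $\mathsf s,\mathsf o,\mathsf e$.

Write the computation as $x_0x_1x_2\cdots=\mathsf e\,C_0C_1C_2\cdots$. There is a function $f$, independent of $n$, such that
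$$x_{k+n+1}=f(x_k,x_{k+1},x_{k+2})\qquad(k\ge0).\tag{4.1}$$

Regard the letters as atomic propositions, and assign to them disjoint closed unit intervals to the right of $\xi$. In the discrete semantics, $\psi\,\mathcal U_{(0,1]}\,\psi$ says that $\psi$ holds now and at the next grid time. Therefore
$$\bigcirc\psi:=(\psi\,\mathcal U_{(0,1]}\,\psi)\vee\big(\neg\psi\wedge\neg((\neg\psi)\,\mathcal U_{(0,1]}\,\neg\psi)\big)$$
says that $\psi$ holds at the next grid time. Let $\mathrm{acc}$ be the disjunction of the letters containing an accepting state, and put
$$\begin{aligned}
\mathrm{init}&=\mathsf e\wedge\bigcirc\mathsf s\wedge\Box_{(0,1)}\big((\mathsf s\vee\mathsf o)\wedge\neg\bigcirc\mathsf s\big)\wedge\Diamond_{[1,1]}\mathsf e,\\
\mathrm{step}&=\bigvee_{u,v,w}\big(u\wedge\bigcirc v\wedge\bigcirc\bigcirc w\wedge\Diamond_{[1,1]}\bigcirc f(u,v,w)\big),\\
\phi&=\Diamond_{[0,\infty)}\big(\mathrm{init}\wedge(\mathrm{step}\ \mathcal U_{[0,\infty)}\ \mathrm{acc})\big).
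\end{aligned}$$

No continuous path satisfies $\mathsf e\wedge\Box_{(0,1)}(\mathsf s\vee\mathsf o)$ at any time. Hence $P(\phi)=0$.

In the discrete semantics, $\mathrm{init}$ says that the $n+1$ samples from the current one spell $x_0\cdots x_n$, and $\mathrm{step}$ enforces (4.1). Thus $X,0\models_n\phi$ implies that the computation accepts. Conversely, suppose that $x_m$ contains an accepting state. By Lemma 4.3, the word $x_0\cdots x_{m+n}$ almost surely occurs among the samples, and then $X,0\models_n\phi$. ∎

For example, $\mathcal S$ may be the set of primes.

**Corollary 4.5.** *For a fixed recurrent $X$, both convergence of $P_n(\phi)$ and exactness are undecidable, given the atomic propositions and a possibly unbounded formula $\phi$ with integer endpoints.*

*Proof.* Given a Turing machine, let $\mathcal S$ consist of the even $n$ such that it halts within $n$ steps. If it never halts, the formula of Theorem 4.4 is exact. Otherwise, $P_n(\phi)$ eventually alternates between $0$ and $1$. ∎

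## 5. Discretization of MTL Formulas: The Limit Law

We have seen that rounding of endpoints and unbounded intervals can both prevent convergence. We now show that, for bounded formulas, rounding is the only obstruction.

Let $\phi$ be bounded, and let $d$ be the nesting depth of its until operators. For an interval $I$ of $\phi$ with endpoints $a\le a'$, let $\alpha_n$ be the least integer $k$ such that $k/n$ satisfies the lower constraint of $I$. Let $\beta_n$ be the greatest integer $k$ such that $k/n$ satisfies the upper constraint. Thus
$$I\cap\mathbb N/n=\{k/n;\ \alpha_n\le k\le\beta_n\},\qquad|\alpha_n-na|\le1,\qquad|\beta_n-na'|\le1.$$
We call $\alpha$ and $\beta$ *endpoint sequences*.

**Definition 5.1.** A *shift* is a sum $\gamma$ of at most $d$ endpoint sequences, the empty sum included. Put $c(\gamma)=\lim\gamma_n/n$. Positive integers $n,n'$ are in the same *rounding class* if
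$$\gamma_n-\gamma'_n=\gamma_{n'}-\gamma'_{n'}\quad\text{for all shifts with }c(\gamma)=c(\gamma').$$

Since $|\gamma_n-nc(\gamma)|\le d$, there are finitely many rounding classes. If the endpoints are rational with common denominator $D$, then $\gamma_n-nc(\gamma)$ depends only on $n$ modulo $D$, so each residue class lies in one rounding class.

**Theorem 5.2.** *Under Assumptions 3.1 and 3.2, let $\phi$ be a bounded formula. Then $P_n(\phi)$ converges along every infinite rounding class. In particular, it has finitely many limit points, and it converges if $\phi$ has integer endpoints.*

### 5.1. The case of sign words

Let $(S_j)_{j\ge0}$ be a random walk with $S_0=0$ and standard normal steps. For $y>0$, let $R_y$ be the first positive term of $(S_j-y)_{j\ge0}$.

**Fact 5.3** ([Fel71, XI.4 and XVIII.5]). *The first strict ascending ladder height $H$ of the walk has finite mean. As $y\to\infty$, $R_y$ converges in law to a variable $R$ with density $\mathbb P(H>x)/\mathbb E[H]$ on $(0,\infty)$.*

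Take $R$ independent of the walk, and put $\eta=(\operatorname{sgn}(R+S_j))_{j\ge0}$. Every finite sign word $u$ beginning with $+$ is a prefix of $\eta$ with a positive probability, which we denote by $\pi(u)$. Moreover, $\eta$ almost surely contains every finite sign word as a factor. Indeed, $R+S_j$ returns to $[-1,1]$ infinitely often, and each return is followed by a given word with probability bounded away from zero.

The next lemma says that the samples just after a first passage look like $\eta$ and become independent of the path.

**Lemma 5.4.** *Let $B$ be a Brownian motion starting at $x<0$, sampled at the times $t_{n,k}=(k+\theta_n)/n$, $k\ge0$, where $\theta_n\in[0,1)$ is deterministic. Let $\nu_n$ be the index of the first positive sample. Let $u=u_0\cdots u_m$ be a sign word with $u_0=+$, and let $f_n$ be the indicator that the samples with indices $\nu_n,\dots,\nu_n+m$ have the signs $u$. Then*
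$$\mathbb E[Gf_n]\to\pi(u)\,\mathbb E[G]\quad\text{for every integrable }G.$$

*Proof.* Let $\Phi(y)$ be the probability that $(S_j-y)_{j\ge0}$ shows the signs $u$ from its first positive term on. Then $\Phi(y)=\mathbb E[\varphi(R_y)]$, where
$$\varphi(r)=\mathbb P\big(\operatorname{sgn}(r+S_j)=u_j\text{ for }1\le j\le m\big)$$
is bounded and continuous. By Fact 5.3, $\Phi(y)\to\pi(u)$ as $y\to\infty$.

By conditioning, we may assume that $G$ is a function of $B$. Let $\tau$ and $\tau_\delta$ be the hitting times of $0$ and $-\delta$, for $0<\delta<|x|$. Consider products $G_1G_2$ in which $G_1$ is a bounded measurable function of the path stopped at some $\tau_\delta$, and $G_2=g(B_{\tau+\cdot})$ with $g$ bounded and continuous on $C[0,\infty)$. These products form a multiplicative class. Since $\tau_\delta\uparrow\tau$, they generate the $\sigma$-algebra of $B$ up to null sets, so their span is dense in its $L^1$ space. As $|f_n|\le1$, it suffices to treat $G=G_1G_2$.

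The stopping time $\zeta_n=t_{n,\nu_n+m}$ exceeds $\tau$. It tends to $\tau$ almost surely, because $B$ is positive on an open interval inside every right neighbourhood of $\tau$. Hence $g(B_{\zeta_n+\cdot}-B_{\zeta_n})\to G_2$ almost surely. By the strong Markov property, this variable is independent of $G_1f_n$ and has the same mean as $G_2$. Therefore
$$\mathbb E[G_1G_2f_n]=\mathbb E[G_1f_n]\,\mathbb E[G_2]+o(1).$$

Let $\rho_n$ be the first sampling time at or after $\tau_\delta$, and let $(\mathcal F_t)$ be the filtration of $B$. On $\{B_{\rho_n}<0\}$, no positive sample has occurred by time $\rho_n$. On this event, the strong Markov property and scaling give
$$\mathbb E[f_n\mid\mathcal F_{\rho_n}]=\Phi(-\sqrt n\,B_{\rho_n}).$$
Since $B_{\rho_n}\to-\delta$, we obtain $\mathbb E[G_1f_n]\to\pi(u)\mathbb E[G_1]$. The claim follows because $G_1$ and $G_2$ are independent. ∎

Fix $q$ and a word $z$ as in Lemma 3.6, and write $\tilde u$ for the reversal of a word $u$. For a nonempty sign word $v$, let $\eta(-,v)$ be the shortest prefix of $\eta$ that ends with $v$. Define $\eta(+,v)$ in the same way from $-\eta$. For signs $\epsilon,\epsilon'$, let $\mu_{\epsilon,\epsilon'}$ be the law of the type
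$$\big[\epsilon^Q\,U\,\widetilde{U'}\,\epsilon'^Q\big],\tag{5.1}$$
where $U$ and $U'$ are independent and distributed as $\eta(\epsilon,z)$ and $\eta(\epsilon',\tilde z)$. These four laws do not depend on $X$.

**Lemma 5.5.** *Let $K_1,\dots,K_r\subset(0,\infty)$ be disjoint compact intervals, and let $\ell_1,\dots,\ell_r\in L$. Let $w_{j,n}$ be the word of signs of $X_{k/n}-\ell_j$ for $k/n\in K_j$. Let $E$ be an event on which, for every $j$, the function $X-\ell_j$ has a zero in $K_j$ and has fixed signs $\epsilon_j,\epsilon_j'\in\{+,-\}$ at the left and right ends of $K_j$. Then, for all types $m_1,\dots,m_r$,*
$$\mathbb P\big(E\cap\{[w_{j,n}]=m_j\text{ for all }j\}\big)\longrightarrow\mathbb P(E)\prod_{j=1}^r\mu_{\epsilon_j,\epsilon_j'}(m_j).$$

*Proof.* By Lemma 3.3(2), almost surely on $E$ each $K_j$ contains at least two zeros. By dominated convergence, we may split $E$ into countably many events. We can therefore assume that each $K_j$ has a fixed initial segment $J_{2j-1}$ and a fixed final segment $J_{2j}$, which are compact and disjoint and contain zeros in their interiors.

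Let $V_{2j-1}$ be the path of $F(X)-F(\ell_j)$ on $J_{2j-1}$. Read the signs of its samples and delete the initial run of $\epsilon_j$. Let $U_{2j-1,n}$ be the shortest prefix of the remainder that ends with $z$, if there is one. Define $V_{2j}$ and $U_{2j,n}$ in the same way, reading $J_{2j}$ backwards and using $\epsilon_j'$ and $\tilde z$. Let $U_{2j-1}$ and $U_{2j}$ have the laws of $\eta(\epsilon_j,z)$ and $\eta(\epsilon_j',\tilde z)$. Fix a possible value $u_i$ of each $U_i$.

Let $\mathbb W=\bigotimes_i\mathbb W_i$ be the product law in Lemma 3.3(3). Let $D_i$ be the set of paths that start with the prescribed sign and have an interior zero. Apply Lemma 5.4, reflected if necessary and integrated over the starting point. It gives
$$\int g_i\,\mathbf 1\{U_{i,n}=u_i\}\,d\mathbb W_i\to\mathbb P(U_i=u_i)\int g_i\,d\mathbb W_i$$
for every integrable $g_i$ vanishing outside $D_i$. The finite length of $J_i$ is harmless, since the samples involved approach the first zero.

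Products of such $g_i$ span a dense subspace of the integrable functions vanishing outside $\prod_iD_i$. The corresponding joint convergence therefore holds against every such function. By Lemma 3.3(3), the measure $\mathbb P(E\cap\{(V_i)_i\in\cdot\})$ has a density of this kind. Hence
$$\mathbb P\big(E\cap\{U_{i,n}=u_i\text{ for all }i\}\big)\to\mathbb P(E)\prod_i\mathbb P(U_i=u_i).$$
The right-hand sides sum to $\mathbb P(E)$, so this convergence holds in total variation. In particular, the probability that $E$ occurs and some $U_{i,n}$ is undefined tends to zero.

On $E$, the lengths of the deleted runs tend to infinity. Outside a subevent of vanishing probability, we thus have
$$w_{j,n}=\epsilon_j^{\,k}\;U_{2j-1,n}\;v\;\widetilde{U_{2j,n}}\;\epsilon_j'^{\,k'}$$
for some $k,k'\ge Q$ and some word $v$. Here $v$ is preceded and followed by $z$. Since $zvz\equiv_q z\equiv_q zz$, deleting $v$ does not change the type. By Fact 3.5, neither does replacing $k$ and $k'$ by $Q$. The resulting word has the form (5.1). ∎

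### 5.2. The case of bounded formulas

Fix a bounded formula $\phi$ and an infinite rounding class $\mathcal N$. Let $C$ be the finite set of the numbers $c(\gamma)$, and choose a shift $\gamma^c$ with $c(\gamma^c)=c$ for each $c\in C$. Choose a positive integer $\lambda$ larger than all endpoints, and put $T=(d+1)\lambda$. Choose a positive integer $M$ such that $MD>4$ whenever $D>0$ is the left endpoint or the length of an interval of $\phi$.

Let $x=(x_k)_{k\in\mathbb Z}$ be a sequence of cells. The discrete semantics with mesh $1/n$ makes sense on $x$, and we write $\psi[k]$ if $\psi$ holds at index $k$. Define a word $A_n(x)$ with positions $-Tn\le k<Tn$, whose letter at $k$ is
$$\Big(\lfloor Mk/n\rfloor,\ (x_{k+\gamma^c_n})_{c\in C}\Big).$$
We call the first component the *zone* of $k$. The alphabet is finite and does not depend on $n$.

**Lemma 5.6.** *There is a first-order sentence $\theta$ such that, for all sufficiently large $n\in\mathcal N$ and all $x$, we have $\phi[0]$ if and only if $A_n(x)\models\theta$.*

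*Proof.* In this proof, intervals of positions consist of integers. We first show how zones describe a window whose length is of order $n$.

Let $D$ be as in the choice of $M$, and put $\rho=\lfloor MD/2\rfloor+1$. Then $D/2<\rho/M$ and $(\rho+1)/M<D$. Let $J^+(y)$ and $J^-(y)$ consist of the positions $y'\ge y$ and $y'\le y$, respectively, whose zones differ from that of $y$ by at most $\rho$. Both sets are first-order definable. For $|y|\le d\lambda n$, they have the forms $[y,y+u]$ and $[y-u',y]$ with
$$\rho n/M-1\le u,u'\le(\rho+1)n/M.$$
If $\Delta_n$ are integers with $\Delta_n/n\to D$, then $\Delta_n/2\le u,u'<\Delta_n$ for large $n$, uniformly in $y$. Consequently,
$$[y,y+\Delta_n]=J^+(y)\cup\big(J^-(y)+\Delta_n\big),\qquad y+\Delta_n\notin J^+(y).\tag{5.2}$$

Now let $\psi$ be an occurrence of a subformula below $h$ until operators, and let $\gamma$ be a sum of at most $h$ endpoint sequences. By induction on $\psi$, we construct a first-order formula $\psi^\gamma(y)$ such that, for large $n\in\mathcal N$,
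$$A_n(x)\models\psi^\gamma(y)\iff\psi[y+\gamma_n]\qquad(|y|\le h\lambda n).$$

If $\psi$ is atomic, put $c=c(\gamma)$. The difference $\gamma_n-\gamma^c_n$ is constant on $\mathcal N$. It is enough to inspect component $c$ of the letter at this fixed displacement from $y$. Boolean connectives are immediate.

Let $\psi=\psi_1\,\mathcal U_I\,\psi_2$, where $I$ has endpoints $a\le a'$ and endpoint sequences $\alpha,\beta$. If $a=a'$, then $\beta_n-\alpha_n\in\{0,-1\}$ is constant on $\mathcal N$, and $\psi$ is false when this constant is $-1$. In all other cases, $\alpha_n\le\beta_n$ for large $n\in\mathcal N$. Put $j=y+\gamma_n$. Then $\psi[j]$ is equivalent to the conjunction of the following conditions:

1. $\psi_1$ holds throughout $[j,j+\alpha_n)$;
2. $\psi_2$ holds somewhere in $[j+\alpha_n,j+\beta_n]$;
3. for some $i\ge j+\alpha_n$, $\psi_2[i]$ holds and $\psi_1$ holds throughout $[j+\alpha_n,i)$.

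Indeed, the smaller of the witnesses of (2) and (3) witnesses $\psi[j]$. The equivalence remains true if (3) imposes an upper bound on $i$ that allows $i=j+\beta_n$. We may therefore replace (3) by
$$\exists y'\,\Big(y\le y'<(h+1)\lambda n\ \wedge\ \psi_2^{\gamma+\alpha}(y')\ \wedge\ \forall y''\in[y,y')\ \psi_1^{\gamma+\alpha}(y'')\Big).$$
The upper bound on $y'$ is a condition on its zone.

If $a=a'$, condition (2) is $\psi_2^{\gamma+\alpha}(y)$. Otherwise, apply (5.2) with $D=a'-a$ and $\Delta_n=\beta_n-\alpha_n$. Condition (2) then says that $\psi_2^{\gamma+\alpha}$ holds somewhere in $J^+(y)$ or $\psi_2^{\gamma+\beta}$ holds somewhere in $J^-(y)$.

If $a=0$, then $\alpha_n$ is constantly $0$ or constantly $1$, and condition (1) is trivial or is $\psi_1^\gamma(y)$. Otherwise, apply (5.2) with $D=a$ and $\Delta_n=\alpha_n$. Condition (1) then says that $\psi_1^\gamma$ holds throughout $J^+(y)$ and $\psi_1^{\gamma+\alpha}$ holds throughout $J^-(y)\setminus\{y\}$.

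All these positions have absolute value at most $(h+1)\lambda n$, so the induction hypothesis applies. Finally, let $\theta$ assert $\phi^0$ at the first position of zone $0$, which is position $0$. ∎

*Proof of Theorem 5.2.* Let $q\ge1$ bound the quantifier depth of $\theta$. Let $x_k$ be the cell of $X_{k/n}$ for $0\le k\le Tn$, and extend this sequence constantly in both directions. Since $\phi[0]$ depends only on $x_0,\dots,x_{d\lambda n}$, Lemma 5.6 shows that the type of $A_n(x)$ determines $\chi_\phi^{(n)}$ for large $n\in\mathcal N$.

Put $Z=\{t\in[0,T];X_t\in L\}$. By Lemma 3.3(2) and (4), the following holds almost surely: $Z$ contains no rational number, and the compact sets $Z-c$, $c\in C$, are pairwise disjoint and avoid $\mathbb Z/M$.

Divide $[0,T]$ into short equal intervals, keep those that meet $Z$, and shrink them slightly. In this way we obtain disjoint compact intervals $K_1,\dots,K_r\subset(0,T)$ with rational endpoints such that:

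- their interiors cover $Z$;
- on each $K_j$, the path meets exactly one threshold $\ell_j$;
- the sets $K_j-c$, for $1\le j\le r$ and $c\in C$, are pairwise disjoint and avoid $\mathbb Z/M$.

Record the $K_j$, the $\ell_j$, and the open cell occupied by $X$ on each component of $[0,T]\setminus\bigcup_jK_j$. There are countably many possible records. Up to a null set, we can thus partition $\Omega$ into countably many events $E$, on each of which one fixed record is valid. The record determines the signs $\epsilon_j,\epsilon'_j$ of Lemma 5.5.

Fix such an $E$. For a pair $(j,c)$, consider the positions $k$ with $(k+\gamma_n^c)/n\in K_j$. For these positions, $k/n$ is within $d/n$ of $K_j-c$. By the third property above, for large $n$ the zone and all components other than $c$ are constant on these positions, with values given by the record. This factor of $A_n(x)$ is therefore the sign word $w_{j,n}$ with its two letters renamed.

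These factors and the zone boundaries occur in an order that is fixed for large $n$. The remaining factors are constant words, with letters given by the record and lengths tending to infinity. By Fact 3.5, there is a function $\Theta_E$ with values in $\{0,1\}$ such that, for all large $n\in\mathcal N$,
$$\chi_\phi^{(n)}=\Theta_E\big([w_{1,n}],\dots,[w_{r,n}]\big)\quad\text{almost surely on }E.$$
Lemma 5.5 and dominated convergence now give
$$\lim_{n\in\mathcal N}P_n(\phi)=\sum_E\mathbb P(E)\sum_{m_1,\dots,m_r}\Theta_E(m_1,\dots,m_r)\prod_{j=1}^r\mu_{\epsilon_j,\epsilon_j'}(m_j).\qquad∎$$

### 5.3. The case of unbounded formulas

**Theorem 5.7.** *Under Assumption 3.1, the following statements are equivalent.*

1. *The diffusion $X$ is transient.*
2. *For all atomic propositions satisfying Assumption 3.2 and every formula $\phi$ with integer endpoints, $P_n(\phi)$ converges.*

*Proof.* If $X$ is recurrent, Theorem 4.4 shows that (2) fails.

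Suppose that $X$ is transient. For a positive integer $H$, let $E_H$ be the event that $X$ avoids $L$ on $[H,\infty)$. Then $\mathbb P(E_H)\to1$. Obtain a bounded formula $\phi_H$ by intersecting each unbounded interval of $\phi$, with left endpoint $a$, with $[0,a+H]$.

On $E_H$, every formula has a constant discrete truth value on $[H,\infty)$. Hence a witness $s>a+H$ of an until operator can be replaced by $s=a+H$. By induction on subformulas, $\chi_\phi^{(n)}=\chi^{(n)}_{\phi_H}$ on $E_H$ for every $n$. Therefore
$$\sup_n|P_n(\phi)-P_n(\phi_H)|\le1-\mathbb P(E_H).$$
Each sequence $P_n(\phi_H)$ converges by Theorem 5.2, and so $P_n(\phi)$ converges. ∎

### 5.4. Example of a limit

Let $X$ and $p$ be as in Section 4.1, let $\tau$ be the hitting time of $1$, and put
$$\phi=(\neg p)\ \mathcal U_{[0,1]}\ \big(p\ \mathcal U_{(0,1]}\ p\big).$$
In continuous time, $\phi$ requires the path to stay in $[1,\infty)$ for a while after $\tau$. Thus $P(\phi)=0$. In discrete time, $\phi$ says that the first sample satisfying $p$ occurs by time $1$ and is followed by another such sample. By Lemma 5.4, for every event $E$,
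$$\mathbb E\big[\mathbf 1_E\,\chi_\phi^{(n)}\big]\to\kappa\,\mathbb P(E\cap\{\tau<1\}),\qquad\kappa=\mathbb P(R+S_1>0)\in(1/2,1).$$
In particular, $P_n(\phi)\to\kappa\,\mathbb P(\tau<1)$.

The weak limit $\kappa\mathbf 1_{\{\tau<1\}}$ is not an indicator, so $\chi^{(n)}_\phi$ does not converge in probability. Theorem 5.2 therefore cannot be obtained from convergence of truth values.

## 6. Deciding Exactness of the Discretization

For the following theorem, the atomic propositions are given by finite data: the ordered list of cells, the cells contained in each $B_p$, and the cell containing $\xi$.

**Theorem 6.1.** *Under Assumptions 3.1 and 3.2, there is an algorithm which, given these data and a bounded formula $\phi$ with integer endpoints, decides whether discretization is exact for $\phi$. In particular, the answer does not depend on $b$ and $\sigma$.*

We use the stacking of [ORW09]. Take $T$ as in Section 5.2, and label $s\in[0,1)$ by the tuple of cells of
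$$X_s,\ X_{1+s},\ \dots,\ X_{T-1+s}.$$
A quantifier over times $i+s<T$ is a finite disjunction or conjunction over $i$, together with a quantifier over $s$. The conditions $i+s<i'+s'$ and $(i'+s')-(i+s)\in I$ depend only on $i$, $i'$ and the order of $s$ and $s'$.

We can thus compute one first-order sentence $\theta$ whose truth value is $\chi_\phi$ on the labelled order $[0,1)$, and is $\chi_\phi^{(n)}$ on its restriction to $\{0,1/n,\dots,(n-1)/n\}$. Let $q\ge1$ bound its quantifier depth.

A *wall* is a pair $(i,\ell)$ with $i\in\{0,\dots,T-1\}$ and $\ell\in L$. By Lemma 3.3, the compact sets $\{s\in[0,1];X_{i+s}=\ell\}$ are almost surely pairwise disjoint and avoid $0$ and $1$. Their union therefore splits into finitely many successive *bursts*, where a burst is a maximal run of points belonging to one wall.

The *skeleton* of the path is the sequence
$$v_0,\ (i_1,\ell_1),\ v_1,\ \dots,\ (i_r,\ell_r),\ v_r,$$
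which lists the walls of the bursts and the constant labels before, between and after them. Each $v_j$ is a tuple of open cells, and the following conditions hold:

- **(a)** Consecutive walls are different.
- **(b)** The tuples $v_{j-1}$ and $v_j$ agree outside coordinate $i_j$, and both $v_{j-1}(i_j)$ and $v_j(i_j)$ are adjacent to $\ell_j$.
- **(c)** We have $\xi\in v_0(0)$, and $v_r(i)=v_0(i+1)$ for $0\le i<T-1$.

**Lemma 6.2.** *Every sequence satisfying (a)–(c) is the skeleton of $X$ with positive probability.*

*Proof.* Choose disjoint compact intervals $K_1<\dots<K_r$ of positive length in $(0,1)$. By (b) and (c), there is a continuous function $f$ on $[0,T]$, starting at $\xi$, with the following properties. Outside the interiors of the intervals $i_j+K_j$, it lies in the prescribed open cells. On $i_j+K_j$, it takes values on both sides of $\ell_j$ and meets no other threshold.

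Every continuous path sufficiently close to $f$ has the same properties. By (a), it has the given skeleton. Now apply Lemma 3.3(1). ∎

**Lemma 6.3.** *Consider labellings of a nondegenerate compact interval by $\{-,0,+\}$ with the following properties. The sets labelled $+$ and $-$ are open. The set labelled $0$ contains both endpoints, has no isolated point, and lies in the closure of each of the other two sets. All such labellings are isomorphic, and their type $m_*$ is computable from $q$.*

*Proof.* Call the components of the nonzero set *gaps*. Each gap has a single sign, and the union of the gaps is dense. Since zeros are not isolated, between any two gaps there is a zero that is an endpoint of neither. Hence there are gaps of both signs between them. There is no first or last gap.

The usual back-and-forth argument gives a bijection between the gaps of two such labellings that preserves order and sign. Map corresponding gaps affinely onto each other. By density, this map extends to an isomorphism of the labelled intervals.

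The stated properties are first-order. Burgess and Gurevich [BG85] proved that it is decidable whether a first-order sentence holds in $(\mathbb R,<)$ under all interpretations of its unary predicates. We can therefore decide which sentences follow from these properties, and this determines $m_*$. ∎

*Proof of Theorem 6.1.* Fix a skeleton. Let $\iota_j$ rename $-$, $0$ and $+$ to the tuples obtained from $v_j$ by replacing coordinate $i_j$ with the cell below, at and above $\ell_j$, respectively. Let $\epsilon_j$ and $\epsilon'_j$ be the sides of $\ell_j$ on which $v_{j-1}(i_j)$ and $v_j(i_j)$ lie.

By Lemma 3.3(2), the signs on the convex hull of each burst almost surely form a labelling as in Lemma 6.3. Write $h(v)$ and $o(v)$ for the types of $[0,1)$ and $(0,1)$ with constant label $v$. These are also computable by [BG85]. The continuous labelled order almost surely has the type
$$h(v_0)\ \iota_1(m_*)\ o(v_1)\ \cdots\ \iota_r(m_*)\ o(v_r).\tag{6.1}$$

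For the discrete order, surround the bursts by disjoint compact intervals $K_j\subset(0,1)$ with rational endpoints. Split the event of the given skeleton into countably many events on which the $K_j$ are fixed, and apply Lemma 5.5 to the intervals $i_j+K_j$. Conditionally on the skeleton, the type of the discrete order converges in law to
$$[v_0^Q]\ \iota_1(m_1)\ [v_1^Q]\ \cdots\ \iota_r(m_r)\ [v_r^Q],\tag{6.2}$$
where the $m_j$ are independent with laws $\mu_{\epsilon_j,\epsilon'_j}$.

Consequently, $\mathbb P(\chi_\phi^{(n)}\ne\chi_\phi)$ converges to the sum of the weights
$$\mathbb P(\text{the skeleton occurs})\prod_j\mu_{\epsilon_j,\epsilon_j'}(m_j)$$
over all skeletons and types $m_j$ for which (6.1) and (6.2) give different truth values to $\theta$. By Lemma 6.2, exactness fails if and only if there is such a sequence that satisfies (a)–(c) and has every $m_j$ in the support of $\mu_{\epsilon_j,\epsilon_j'}$.

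These supports are computable. We can find $z$ by testing words in the finite monoid of types. The support of $\mu_{\epsilon,\epsilon'}$ consists of the types $[\epsilon^Qu\,\widetilde{u'}\,\epsilon'^Q]$, where $u$ begins with $-\epsilon$ and ends with its only occurrence of $z$, and $u'$ satisfies the same condition for $\epsilon'$ and $\tilde z$. This is the image of a regular language in a computable finite monoid.

Finally, consider a finite automaton which reads $v_0$ and then the triples $((i_j,\ell_j),m_j,v_j)$. It remembers $v_0$, the last wall, the last label, and the partial products in (6.1) and (6.2). It accepts if (a)–(c) and the support conditions hold and the two products disagree on $\theta$. Discretization is exact if and only if this automaton accepts no word, which is decidable. ∎

## 7. Conclusion

Under Assumptions 3.1 and 3.2, we have shown that the discretized probability of every bounded MTL formula with integer endpoints has a limit. The limit is described by the path together with independent Gaussian random walks at the two ends of each burst. For these formulas, exactness is a decidable property that does not depend on the coefficients. With unbounded intervals, the limit law survives precisely for transient diffusions.

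We have not treated paths that start on a threshold, or diffusions in higher dimension. Also, $P_n(\phi)$ could converge to $P(\phi)$ without exactness, if errors in the two directions cancel. We do not know whether the numerical equality $\lim_nP_n(\phi)=P(\phi)$ is decidable for bounded formulas, even for Brownian motion.

## Appendix A. Path Properties from Stochastic Calculus

We reduce Lemma 3.3 to Brownian motion by a change of variable and the following form of Girsanov's theorem.

**Fact A.1** ([LS01, Theorem 7.7]). *Suppose that $Y_t=W_t+\int_0^tg(Y_s)\,ds$ on $[0,T]$, where $g$ is Borel measurable and locally bounded and $Y$ is continuous and adapted. Then the law of $Y$ on $[0,T]$ is equivalent to Wiener measure.*

*Proof of Lemma 3.3.* Put $F(x)=\int_\xi^xdy/\sigma(y)$. Since $\sigma$ is positive and grows at most linearly, $F$ is an increasing homeomorphism of $\mathbb R$. Its derivative is locally Lipschitz, so the generalized Itô formula [KS91, 3.7.3] gives
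$$F(X_t)=W_t+\int_0^t\Big(\frac b\sigma-\frac{\sigma'}2\Big)(X_s)\,ds.$$
Here $\sigma'$ is a bounded Borel version of the derivative of $\sigma$. By Fact A.1, the law of $F(X)$ is equivalent to Wiener measure on every bounded time interval. It therefore suffices to prove the statements for a Brownian motion $B$ starting at $0$ and the thresholds $F(L)$, which do not include $0$.

(1) Wiener measure has full support among the continuous paths starting at $0$.

(2) The variable $B_t$ has a density for $t>0$. A fixed level set almost surely has no isolated point [KS91, 2.9.7]. Almost surely, the first visit to the level after each rational time is followed immediately by values on both sides, by the strong Markov property and [KS91, 2.7.18]. If the level is visited at $t>0$, the first visit after a rational $r<t$ lies in $[r,t]$. Letting $r\uparrow t$ proves the claim about closures.

(3) The values of $B$ at the $2r$ endpoints have a nondegenerate Gaussian law. Given these values, the paths on the $J_i$ are independent Brownian bridges. This description is preserved by reversing paths and adding constants. The reference law has the same description, with another nondegenerate Gaussian law for the endpoints. Hence the two laws are equivalent.

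(4) The time $t=0$ is excluded by Assumption 3.2. Cover $(0,\infty)$ by countably many compact intervals $J\subset(0,\infty)$ of positive length less than $c$, and let $\ell,\ell'\in F(L)$. By (3), the law of $(B_t-\ell,\,B_{t+c}-\ell')_{t\in J}$ is absolutely continuous with respect to that of a planar Brownian motion with a standard normal initial value. Such a motion almost surely never visits the origin [KS91, 3.3.22]. ∎
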